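# SIGNAL PROCESSING ON GRAPHS: AN EXPONENTIAL LOW-DEGREE BARRIER AND A TRACTABLE REGIME FOR GRAPH STRUCTURE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal graph process of order $M$ is a vector autoregression whose lag matrices are polynomials in one sparse adjacency matrix. We study when tractable estimators can exploit this structure.

We construct stable, well-conditioned Gaussian processes on $N$-node digraphs of degree $d$ for which exhaustive search finds the graph from $M+O(d\log N)$ samples. For suitable $N$, estimators that are polynomials of polylogarithmic degree in the data need $d^{M-1}$ samples, up to logarithmic factors. A polynomial-time algorithm attains this threshold on the family. With $d=2$ and $M$ of order $\log N$, the gap is $O(\log N)$ versus $N^{1/2-o(1)}$.

The gap disappears when the filter is sufficiently insensitive to the graph. Under an explicit condition of this kind and Gaussian noise, a polynomial-time algorithm estimates any digraph with $s$ edges, with unknown filter, from $T$ samples. Its squared error and excess prediction risk per node are $O\big((s+M^2)\log(NT)/(N(T-M))\big)$. For white noise and adjacency norm at most $0.99$, the condition follows from the stability assumption of Mei and Moura.

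***Index Terms*—** Graph Signal Processing, Causal Graph Process, Sparse Estimation, Statistical-Computational Gap, Low-Degree Polynomials

## 1. INTRODUCTION

When agents interact over a network, influence travels one edge per time step. The dependence at lag $i$ can therefore involve every walk of length $i$. The causal graph process (CGP) of Mei and Moura [1, 2] describes all these dependencies by a single adjacency matrix $\mathbf A$. On a graph of degree $d$, this means $d$ weights per node in place of as many as $d^M$.

Fitting the model is a nonconvex problem. Mei and Moura relax it by first estimating the lag matrices separately, and they ask how much performance is given up for tractability. They analyze linear filters in [1], leaving the full model and the role of topology for later work. Their guarantee for the full model [2] depends on the number of nonzero entries in all the lag matrices, so it does not reflect the economy of the model.

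In this paper, we show that under stability alone this loss is unavoidable for low-degree estimators, although it is not statistically necessary. We also show that a bound on the sensitivity of the filter removes the loss, for every topology.

Section 2 reviews the model and earlier work. Section 3 presents the hard family and the algorithm. Section 4 states and proves the guarantees, Section 5 works out examples, and Section 6 concludes.

## 2. RELATION TO PRIOR WORK

### 2.1. Causal Graph Processes

In the framework of [3], graph filters are polynomials in $\mathbf A\in\mathbb R^{N\times N}$. In the reduced parameterization of [1, 2], a CGP is the causal stationary solution of

$$\mathbf x[k]=\mathbf w[k]+\mathbf A\mathbf x[k-1]+\sum_{i=2}^M\sum_{j=0}^i c_{ij}\mathbf A^j\mathbf x[k-i].\tag{1}$$

We take the $\mathbf w[k]$ to be independent $\mathcal N(\mathbf 0,\Sigma_{\mathbf w})$, scaled so that $\Sigma_{\mathbf w}\preceq\mathbf I$. We observe $\mathbf x[0],\dots,\mathbf x[T-1]$, with $N\ge2$ and $K=T-M\ge1$. For matrices, $\|\cdot\|$ is the spectral norm, while $\|\cdot\|_1$ and $\|\cdot\|_0$ are entrywise.

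A filter $F(z)=\sum_{i=0}^M F_iz^i$ acts by $(F\mathbf x)[k]=\sum_iF_i\mathbf x[k-i]$. Define

$$\|F\|_\infty=\max_{|z|=1}\|F(z)\|,\qquad \|F\|_x^2=\mathbb E\|(F\mathbf x)[k]\|_2^2,\qquad \|F\|_K^2=\frac1K\sum_{k=M}^{T-1}\|(F\mathbf x)[k]\|_2^2 .$$

Let $G(\mathbf B,\mathbf c)=\sum_{i\ge2}\sum_jc_{ij}\mathbf B^jz^i$, so that the true filter is $F_*=z\mathbf A+G(\mathbf A,\mathbf c)$. The excess prediction risk of [1], evaluated on an independent copy of the process, is

$$\epsilon=N^{-1}\|z\widehat{\mathbf A}+G(\widehat{\mathbf A},\widehat{\mathbf c})-F_*\|_x^2 .$$

If $\|F_*\|_\infty\le\theta<1$, the spectral density is $H\Sigma_{\mathbf w}H^*$, where $H=(\mathbf I-F_*)^{-1}$. The covariance of a finite stretch of a stationary process has its eigenvalues between the extreme eigenvalues of the spectral density [4]. Gaussian concentration of the Euclidean norm therefore gives, for fixed $F$ and $u\ge1$,

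$$\big|\,\|F\|_K-\|F\|_x\big|\le\frac{3\|F\|_\infty}{1-\theta}\sqrt{\frac uK}\quad\text{with probability at least }1-2e^{-u}.\tag{2}$$

### 2.2. Existing Guarantees

Lasso guarantees for vector autoregressions [4, 5] depend on the sparsity of the lag matrices. The analysis of the full CGP in [2] accordingly assumes $K\gtrsim S_{MN}\log(MN)$, where $S_{MN}$ counts their nonzero entries. It also assumes $M=o(\log T)$ and, as in [1],

$$\|\mathbf A\|\le L,\qquad\|\mathbf c\|_1\le\rho,\qquad(1+L)(1+\rho)\le2.\tag{3}$$

A faster coordinate descent method appears in [6]. Spectral methods [7, 8] recover a sparse graph from an estimate of the full covariance or filter. We know of no earlier computational lower bound for CGPs. Nor do we know of a polynomial-time guarantee for the full model governed by the number of edges of $\mathbf A$.

### 2.3. Low-Degree Estimators

An estimator has *degree* $D$ if each entry is a polynomial of degree at most $D$ in the $NT$ observations. Its coefficients may depend arbitrarily on the prior. Polylogarithmic degree captures the best known polynomial-time methods for many statistical problems [9, 10]. A lower bound for this class is unconditional, but it is only evidence about general algorithms, and general forms of the low-degree conjecture have counterexamples [11].

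We use the cumulant method of Schramm and Wein [9]. The closest technical work is that of Even, Giraud and Verzelen [12] on feature matching. They use the same prior of independent permutations and, building on Féray [13], prove cumulant bounds of the type in Lemma 3. We give a short proof of that lemma through the Potts partition function, in the spirit of [14]. The main new ingredient of our lower bound is the process itself.

## 3. ESTIMATING THE GRAPH STRUCTURE

### 3.1. A Family of Hard Processes

Let $d\ge2$ be a power of two and let $M\ge3$. Put

$$n=M-1,\qquad \ell=2Mn\log_2d,\qquad m=\ell d^n .$$

The *base graph* has $m$ vertices in layers $l\in\mathbb Z_\ell$, each indexed by $[d]^n$. Its matrix $\mathbf U$ maps layer $l-1$ to layer $l$ by $\mathbf W_l\mathbf E_l$. Here $\mathbf W_l$ applies the normalized $d\times d$ Hadamard matrix to digit $l\bmod n$, and $\mathbf E_l$ is a diagonal sign matrix fixed in Lemma 2. Thus $\mathbf U$ is orthogonal, and every row and column has exactly $d$ nonzero entries, equal to $\pm d^{-1/2}$.

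The network consists of $R\ge2$ copies of the base graph. Its $N=mR$ nodes are divided into $m$ known groups of size $R$, one for each base vertex. Write $a(i)$ for the group of node $i$. Independently in each group, a uniformly random bijection assigns copy labels $\pi(i)\in[R]$. Set

$$I_{ij}=\mathbf 1\{\pi(i)=\pi(j)\},\qquad(\mathbf U_\pi)_{ij}=U_{a(i)a(j)}I_{ij}.$$

With $\Sigma_{\mathbf w}=\mathbf I$, the process is

$$\mathbf x[k]=\mathbf w[k]+\tfrac19\mathbf U_\pi\mathbf x[k-1]+\tfrac13\mathbf U_\pi^{M-1}\mathbf x[k-M+1]-\tfrac13\mathbf U_\pi^{M}\mathbf x[k-M].\tag{4}$$

This is (1) with $\mathbf A=\mathbf U_\pi/9$, $c_{nn}=9^n/3$ and $c_{MM}=-9^M/3$. Only $\pi$ is unknown. Since $\|F_*\|_\infty\le7/9$, the process is stable and its spectral density has eigenvalues in $[1/4,21]$, whatever $d$, $M$ and $N$ are.

The weights in (4) come from the Levinson recursion with only the last two reflection coefficients nonzero. As a result, the two long lags exactly cancel the covariance that the edges would create at lag one.

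### 3.2. Formulation and Algorithm

We return to a general CGP, with both $\mathbf A$ and $\mathbf c$ unknown and a known bound $\|\mathbf A\|\le L$, where $L>0$. Define

$$\tau=\sqrt{\log(NT)/K},\qquad\mathcal S=\{\mathbf S:\|\mathbf S\|\le L\},\qquad\mathcal C=\Big\{\mathbf c':\sum_{i,j}|c'_{ij}|L^j\le1\Big\}.$$

Let $\lfloor\mathbf S\rceil$ round each entry to a nearest multiple of $\tau$, with a fixed rule for ties. Let $\mathcal Q(\mathbf S)$ be the Frobenius projection of $\lfloor\mathbf S\rceil$ onto $\mathcal S$. Given a constant $\mu$, start from $\mathbf S_0=\mathbf 0$ and repeat for $t=0,\dots,t_{\max}$:

1. Set $\mathbf B_t=\mathcal Q(\mathbf S_t)$.
2. Solve the convex problem
$$(\mathbf S_{t+1},\mathbf c_{t+1})\in\operatorname*{argmin}_{\mathbf S\in\mathcal S,\ \mathbf c'\in\mathcal C}\ \|\mathbf I-z\mathbf S-G(\mathbf B_t,\mathbf c')\|_K^2+2\mu\tau\|\mathbf S\|_1 .\tag{5}$$

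The output is $(\widehat{\mathbf A},\widehat{\mathbf c})=(\mathbf B_{t_{\max}},\mathbf c_{t_{\max}+1})$.

Each round takes one singular value decomposition and one semidefinite program, which we count, as usual, as polynomial-time operations. The powers of the graph are computed from the previous iterate and are never estimated freely. Freezing regressors in this way is the idea of pseudolinear regression [15].

## 4. PERFORMANCE GUARANTEES

### 4.1. Assumptions

Theorem 1 concerns the process (4) and needs no further assumptions. Theorem 2 uses the following ones.

**(A1)** The data follow (1), with $\kappa^{-1}\mathbf I\preceq\Sigma_{\mathbf w}\preceq\mathbf I$ and $K\ge\log(NT)$.

**(A2)** $\|\mathbf A\|\le L$ and $\|\mathbf A\|_0\le s$. The degrees are unrestricted, and $s$ need not be known.

**(A3)** The gain and the sensitivity of the filter,

$$\theta=L+\sum_{i,j}|c_{ij}|L^j,\qquad\Lambda=\sum_{i,j}j|c_{ij}|L^{j-1},$$

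satisfy $\theta^2+\kappa\Lambda^2/4\le1-\xi$ for some $\xi>0$.

### 4.2. Theoretical Performance

**Theorem 1 (Main result).** *There is an absolute constant $C$ such that the following hold for the process (4).*

*(a) If $K\ge Cd\log N$, exhaustive least squares returns $\mathbf A$ with probability at least $1-1/N$.*

*(b) If $K\ge Cd^{M-1}\log N$, a polynomial-time algorithm that knows $\mathbf U$ and the groups returns $\mathbf A$ with probability at least $1-1/N$.*

*(c) Suppose $R\ge16D^4m$ and*

$$\delta:=\frac{CD^6\,T\log N}{d^{M-1}}\le1 .$$

*Then every estimator of degree $D$, even one that knows $\mathbf U$, $\mathbf c$ and the groups, satisfies*

$$\mathbb E\|\widehat{\mathbf A}-\mathbf A\|_F^2\ge(1-2/R)\,\|\mathbf A\|_F^2 .$$

*Moreover, for every possible edge $(i,j)$ and every polynomial $f$ of degree at most $D$ in the data,*

$$\big|\mathbb E[f\mid A_{ij}\ne0]-\mathbb Ef\big|\le\sqrt{\delta\operatorname{Var}f}.$$

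In (c), the estimator does essentially no better than $\widehat{\mathbf A}=\mathbf 0$. For small $\delta$, the presence of an edge shifts every degree-$D$ score by only a small fraction of its standard deviation. The threshold $d^{M-1}$ is, within a constant factor, the number of nonzero entries per row in the lag matrices of (4). It is thus the price of ignoring the polynomial structure altogether.

**Theorem 2.** *Under (A1)–(A3), there are constants $\mu$ and $C$, depending only on $\kappa$ and $\xi$, with the following property. If $t_{\max}\ge C\log(NT)$, then with probability at least $1-C/(NT)$ the algorithm of Section 3.2 satisfies*

$$\frac1N\|\widehat{\mathbf A}-\mathbf A\|_F^2+\epsilon\le C\,\frac{(s+M^2)\log(NT)}{NK}.$$

This is the usual rate of sparse regression with $s+M^2$ unknowns and $NK$ observations. It holds even if the higher lag matrices are dense.

### 4.3. Proof of Theorem 1

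We first compute the covariances and show that their off-diagonal entries are small.

**Lemma 1.** *Given $\pi$, we have $\mathbb E\,\mathbf x[k]\mathbf x[k-h]^\top=\gamma_h\mathbf U_\pi^h$ for all $h\in\mathbb Z$. Here $\gamma_{-h}=\gamma_h$, $|\gamma_h|\le\gamma_0(7/9)^{|h|/M}$, and*

$$\gamma_0=\tfrac{81}{64},\qquad\gamma_1=\dots=\gamma_{M-2}=0,\qquad\gamma_{M-1}=\tfrac{27}{64},\qquad\gamma_M=-\tfrac{24}{64}.$$

*Proof.* The vectors $\mathbf U_\pi^{-k}\mathbf w[k]$ are independent standard Gaussians. Hence the coordinates of $\mathbf U_\pi^{-k}\mathbf x[k]$ are independent scalar autoregressions with coefficients $\frac19,\frac13,-\frac13$ at lags $1,M-1,M$. This proves the formula, with $\gamma$ their autocovariance.

The Yule–Walker equations are

$$\gamma_h=\tfrac19\gamma_{h-1}+\tfrac13\gamma_{h-M+1}-\tfrac13\gamma_{h-M}+\mathbf 1\{h=0\},\qquad h\ge0 .$$

Substitution shows that the stated values solve them for $0\le h\le M$. These equations imply that the $M\times M$ matrix $(\gamma_{i-j})$ solves the Lyapunov equation of the stable companion matrix, so their solution is unique. The decay follows by induction from $|\gamma_h|\le\frac79\max_{1\le i\le M}|\gamma_{h-i}|$ for $h\ge1$. □

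**Lemma 2.** *The signs $\mathbf E_l$ can be chosen so that*

$$\omega:=\max_{a\ne b}\sum_{h\in\mathbb Z}\gamma_h^2(\mathbf U^h)_{ab}^2\le Cd^{-n}\log m .$$

*Proof.* Choose independent uniform signs, as in the randomized Hadamard transform [16]. A product of $n$ consecutive stages acts on each digit once, so all its entries are $\pm d^{-n/2}$.

For $n\le h\le\ell$, each nonzero block of $\mathbf U^h$ therefore has the form $\mathbf F\mathbf E_l\mathbf O$. Here $\mathbf F$ has entries $\pm d^{-n/2}$, $\mathbf O$ is orthogonal, and neither involves $\mathbf E_l$. By Hoeffding's inequality, the square of an entry exceeds $6d^{-n}\log m$ with probability at most $2m^{-3}$. These blocks have at most $m^2$ entries in total. Fix signs for which none exceeds the bound.

For $a\ne b$, the terms with $|h|<n$ vanish by Lemma 1. Also, $(\mathbf U^h)_{ab}$ can be nonzero only for $h$ in one residue class modulo $\ell$. So at most two nonzero terms have $n\le|h|\le\ell$, and each is at most $6\gamma_0^2d^{-n}\log m$. Since $(7/9)^4<1/2$, the remaining terms total at most

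$$2\gamma_0^2\sum_{t\ge1}(7/9)^{2t\ell/M}\le2\gamma_0^2\sum_{t\ge1}d^{-nt}\le4\gamma_0^2d^{-n}.\qquad\square$$

**Proof of (a).** Fix $\pi$. Minimize $\|\mathbf I-z\mathbf B-G(\mathbf B,\mathbf c)\|_K$ over all $\mathbf B$ with $\|\mathbf B\|\le1/9$ and entries in $\{0,\pm1/(9\sqrt d)\}$.

For a candidate $\mathbf B$, put $\Delta=\mathbf B-\mathbf A$. Let $\mathbf g[k]$ be its prediction minus the true prediction. If $\mathbf B$ fits at least as well as $\mathbf A$, then $2\sum\langle\mathbf w,\mathbf g\rangle\ge\sum\|\mathbf g\|_2^2$. By Markov's inequality and Cauchy–Schwarz, this has probability at most

$$\mathbb Ee^{\frac14\sum\langle\mathbf w,\mathbf g\rangle-\frac18\sum\|\mathbf g\|_2^2}\le\Big(\mathbb Ee^{\frac12\sum\langle\mathbf w,\mathbf g\rangle-\frac18\sum\|\mathbf g\|_2^2}\Big)^{1/2}\Big(\mathbb Ee^{-\frac18\sum\|\mathbf g\|_2^2}\Big)^{1/2}.$$

The first factor equals $1$ because $\mathbf g$ is predictable.

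For the second factor, note that $\mathbf g[k]$ is $\Delta\mathbf w[k-1]$ plus a vector determined by time $k-2$. Conditionally on the past up to that time, a Gaussian integral bounds the mean of $e^{-\|\mathbf g[k]\|_2^2/8}$ by

$$\det(\mathbf I+\Delta^\top\Delta/4)^{-1/2}\le e^{-\|\Delta\|_F^2/10}.$$

Iterating over $k$ bounds the probability by $e^{-K\|\Delta\|_F^2/20}$.

At most $(2N^2)^j$ candidates differ from $\mathbf A$ in $j$ entries, and each has $\|\Delta\|_F^2\ge j/(81d)$. Summing over $j\ge1$ proves (a).

**Proof of (b).** Apply (2) to the scalar series $x_i[k]\pm x_j[k-h]$ and polarize. With probability at least $1-1/N$, all sample covariances at lags $n$ and $M$ are within $d^{-n/2}/8$ of their true values.

Join two nodes if one of these sample covariances exceeds $d^{-n/2}/5$ in magnitude. Different copies are never joined. Within a copy, lag $n$ joins layers $l$ and $l+n$ completely. Each row of $\mathbf U^M$ is a unit vector with at most $d^n$ nonzero entries, so lag $M$ joins layer $l$ to layer $l+M$ at least once. Since $M-n=1$, the connected components are exactly the copies, and they determine $\mathbf A$.

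For (c) we need a bound on joint cumulants. For a pair of distinct nodes $p=\{i,j\}$, write $I_p=I_{ij}$.

**Lemma 3.** *Let $p_0,\dots,p_r$ be pairs, with repetitions allowed, that cover $v$ nodes. If $R\ge v^2$, then*

$$|\operatorname{cum}(I_{p_0},\dots,I_{p_r})|\le(r+1)^r(v^2/R)^{v-1}.$$

*Proof.* Regard the $r+1$ pairs as a set $\mathcal P$ of separately labeled edges on the $v$ nodes. Let $\mathcal E$ contain one further edge for each pair of these nodes lying in a common group. For an edge set $S$, let $\operatorname{rk}S$ be $v$ minus the number of components of the resulting graph on the $v$ nodes. Define

$$Z(y,\zeta)=\sum_{S\subseteq\mathcal P\cup\mathcal E}\zeta^{\operatorname{rk}S}\prod_{g\in S}y_g .$$

For independent uniform labels, $\mathbb E\prod_g(1+y_gI_g)=Z(y,1/R)$. Conditioning those labels on $I_g=0$ for all $g\in\mathcal E$ gives the law of $\pi$ on the $v$ nodes. So set $y_g=-1$ on $\mathcal E$ and $y_{p_j}=e^{t_j}-1$. The cumulant is then $\varphi(1/R)$, where

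$$\varphi(\zeta)=\partial_{t_0}\cdots\partial_{t_r}\log Z\,\big|_{t=0}.$$

*The function $\varphi$ vanishes to order at least $v-1$ at zero.* Since $Z=1+O(\zeta)$, each coefficient of $\log Z$ in $\zeta$ is a polynomial in $y$. Consider a monomial with support $S$ in the coefficient of $\zeta^j$. Subadditivity of rank gives $j\ge\operatorname{rk}S$.

The edge set $S$ is also connected. Otherwise, setting the variables outside $S$ to zero would factor $Z$ over two vertex-disjoint parts, and $\log Z$ would have no mixed monomial. The derivative retains only supports $S\supseteq\mathcal P$. These cover all $v$ nodes, so they have rank $v-1$.

*The function $\varphi$ is bounded on $|\zeta|\le v^{-2}$.* For an edge set $B$, put

$$Z_B(\mathcal E)=\sum_{S\subseteq\mathcal E}(-1)^{|S|}\zeta^{\operatorname{rk}(B\cup S)}.$$

For $g\in\mathcal E$, we have $Z_B(\mathcal E)=Z_B(\mathcal E\setminus g)-Z_{B\cup g}(\mathcal E\setminus g)$. This vanishes if $g$ does not raise the rank of $B$. Induction therefore gives

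$$|Z_B(\mathcal E)|\le|\zeta|^{\operatorname{rk}B}(1+|\zeta|)^{|\mathcal E|}.$$

If group $a$ contains $v_a$ of the nodes, then $Z_\emptyset(\mathcal E)=\prod_a\prod_{j<v_a}(1-j\zeta)$. Its modulus is at least $1-|\mathcal E||\zeta|\ge1/2$. Hence, for nonempty $B\subseteq\mathcal P$,

$$|Z_B/Z_\emptyset|\le2\sqrt e\,|\zeta|\le1 .$$

By the moment-cumulant formula, $\varphi$ is the sum of $(-1)^{k-1}(k-1)!\prod_{j}Z_{B_j}/Z_\emptyset$ over partitions $\{B_1,\dots,B_k\}$ of $\mathcal P$. The sum of the weights $(k-1)!$ counts ordered partitions whose first block contains $p_0$, so it is at most $(r+1)^r$. Thus $\varphi$ is analytic on the disc and bounded there by $(r+1)^r$. The Schwarz lemma completes the proof. □

**Proof of (c).** Fix a possible edge $p_0$, and let $Y\in\mathbb R^{NT}$ be the data.

*Step 1: reduction to a generating function, following [9].* Define

$$\Psi(t)=\frac{\mathbb E[I_{p_0}e^{\langle t,Y\rangle}]}{\mathbb E[e^{\langle t,Y\rangle}]}=\sum_\alpha\Psi_\alpha t^\alpha .$$

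For a polynomial $f$, let $g_\alpha=\mathbb E\,\partial^\alpha f(Y)$. Clearing the denominator and comparing coefficients gives $\mathbb E[I_{p_0}f(Y)]=\sum_\alpha\Psi_\alpha g_\alpha$ for monomials $f$, and hence for all polynomials.

Given $\pi$, the covariance of $Y$ is at least $\mathbf I/4$. We may therefore write $Y=X+Z/2$, with $Z$ standard Gaussian and independent of $(X,\pi)$. Gaussian integration by parts gives $\mathbb E[f(Y)\mathrm{He}_\alpha(Z)]=2^{-|\alpha|}g_\alpha$, where $\mathrm{He}_\alpha$ is the Hermite polynomial. By Bessel's inequality,

$$\operatorname{Var}f\ge\sum_{\alpha\ne0}4^{-|\alpha|}g_\alpha^2/\alpha! .$$

For $f$ of degree at most $D$, Cauchy–Schwarz now yields

$$\operatorname{Cov}(f,I_{p_0})^2\le\operatorname{Var}f\sum_{1\le|\alpha|\le D}4^{|\alpha|}\,\alpha!\,\Psi_\alpha^2.\tag{6}$$

*Step 2: expansion.* For a pair $p=\{i,j\}$ in different groups, put

$$J_p(t)=\sum_{k,k'=0}^{T-1}\gamma_{k-k'}(\mathbf U^{k-k'})_{a(i)a(j)}\,t_{ik}t_{jk'}.$$

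Its squared coefficients sum to at most $T\omega$. By Lemma 1, $\mathbb E[e^{\langle t,Y\rangle}\mid\pi]$ equals $\exp(\sum_pI_pJ_p)$ times a factor coming from single nodes. That factor does not depend on $\pi$, so it cancels in $\Psi$. Consequently $\Psi$ is even, and its part of degree $2r$ is

$$\Psi^{(r)}=\frac1{r!}\sum_{p_1,\dots,p_r}\operatorname{cum}(I_{p_0},\dots,I_{p_r})\,J_{p_1}\cdots J_{p_r}.\tag{7}$$

*Step 3: counting.* Use the Hilbert norm $\|P\|_*^2=\sum_\alpha\alpha!P_\alpha^2$ on polynomials. If $P=\langle\mathcal T,t^{\otimes k}\rangle$ for a tensor $\mathcal T$, then $P_\alpha$ is a sum of $k!/\alpha!$ entries of $\mathcal T$. Hence $\|P\|_*^2\le k!\|\mathcal T\|_F^2$. In particular,

$$\|J_{p_1}\cdots J_{p_r}\|_*^2\le(2r)!\,(T\omega)^r .$$

Sort the terms of (7) by the set of nodes outside $p_0$ that they cover. Different sets give different monomials, so their contributions are orthogonal. There are at most $N^{v-2}$ sets of size $v-2$, and at most $(v^2/2)^r$ terms for each set.

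For $1\le r\le D/2$ we have $v\le2r+2\le2D$, so Lemma 3 applies. The triangle inequality within each set, together with $(2r)!\le4^rr!^2$, gives

$$\|\Psi^{(r)}\|_*^2\le\frac1{R^2}\sum_{v=2}^{2r+2}v^4\Big(\frac{Nv^4}{R^2}\Big)^{v-2}\big(v^4(r+1)^2T\omega\big)^r .$$

Here $Nv^4/R^2\le16D^4m/R\le1$. Also $v^4(r+1)^2\le16D^6$ and $\sum_vv^4\le(4r)^5\le2^{10r}$. Therefore

$$4^{2r}\|\Psi^{(r)}\|_*^2\le R^{-2}(2^{18}D^6T\omega)^r\le R^{-2}(\delta/2)^r,$$

by Lemma 2, if the constant in $\delta$ is large enough. Summing over $r$ in (6) gives

$$\operatorname{Cov}(f,I_{p_0})^2\le\delta R^{-2}\operatorname{Var}f .$$

Since $\mathbb EI_{p_0}=1/R$, this is the second claim of (c). It also gives

$$\mathbb E(f-I_{p_0})^2\ge\operatorname{Var}I_{p_0}-\delta R^{-2}\ge(1-2/R)\,\mathbb EI_{p_0}^2 .$$

Every entry of $\mathbf A$ is a fixed multiple of an indicator $I_{ij}$. Summing over the entries proves the first claim. □

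### 4.4. Proof of Theorem 2

Constants $C$ now depend only on $\kappa$ and $\xi$. Note that $\tau\le1$ and $\|F_*\|_\infty\le\theta\le\sqrt{1-\xi}$.

If $F_0=0$, then $(F\mathbf x)[k]$ is $F_1\mathbf w[k-1]$ plus an independent vector. Together with the bound on the spectral density, this gives

$$\|F_1\|_F\le\sqrt\kappa\,\|F\|_x,\qquad\|z\Delta\|_x\le C\|\Delta\|_F\ \text{ for every matrix }\Delta.\tag{8}$$

The next lemma is where the polynomial structure is used.

**Lemma 4.** *For $\mathbf B\in\mathcal S$,*

$$\|G(\mathbf B,\mathbf c)-G(\mathbf A,\mathbf c)\|_x\le\frac{\Lambda}{\sqrt{1-\theta^2}}\,\|\mathbf B-\mathbf A\|_F .$$

*Proof.* Put $\Delta=\mathbf B-\mathbf A$. Since $H(z)$ commutes with $\mathbf A$,

$$(\mathbf B^j-\mathbf A^j)H=\sum_{a+b=j-1}\mathbf B^a(\Delta H)\mathbf A^b .$$

The square of the left side of the lemma is therefore at most $\Lambda^2\oint\|\Delta H\|_F^2$, where $\oint$ averages over $|z|=1$. In $\Delta H=\Delta+\Delta HF_*$, the second term has only positive powers of $z$, so it is orthogonal to the first. Hence

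$$\oint\|\Delta H\|_F^2\le\|\Delta\|_F^2+\theta^2\oint\|\Delta H\|_F^2 .\qquad\square$$

Define $\chi_0=(s+M^2)\tau^2$ and $\chi(\mathbf S)=\chi_0+\tau\|\mathbf S-\mathbf A\|_1$. Treating entries on and off the support of $\mathbf A$ separately shows that

$$\tau^2\|\lfloor\mathbf S\rceil\|_0\le2\chi(\mathbf S),\qquad\|\lfloor\mathbf S\rceil-\mathbf S\|_F^2\le\chi(\mathbf S).\tag{9}$$

Projection onto $\mathcal S$ is nonexpansive, so

$$\|\mathcal Q(\mathbf S)-\mathbf A\|_F\le\|\mathbf S-\mathbf A\|_F+\sqrt{\chi(\mathbf S)}.\tag{10}$$

Finally, let $\nu(F)=K^{-1}\sum_{k=M}^{T-1}\langle\mathbf w[k],(F\mathbf x)[k]\rangle$.

**Lemma 5.** *With probability at least $1-C/(NT)$, the following holds for all $\mathbf S,\mathbf S'\in\mathcal S$ and $\mathbf c',\mathbf c''\in2\mathcal C$. Put*

$$F=z(\mathbf S-\mathbf A)+G(\mathcal Q(\mathbf S'),\mathbf c')+G(\mathbf A,\mathbf c''),\qquad\chi=\chi(\mathbf S)+\chi(\mathbf S').$$

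*Then:*

*(i) $\|F\|_K\le\|F\|_x+C\sqrt\chi$ if $\mathbf S=\mathbf A$;*

*(ii) $\nu(F)\le C\sqrt\chi\,(\|F\|_x+\sqrt\chi)$;*

*(iii) $\|F\|_K\ge\|F\|_x-C\sqrt\chi$.*

*Proof. Fixed filters.* Suppose $F_0=0$ and $\|F\|_\infty\le6$. For fixed $a>0$, the exponential supermartingale gives $\nu(F)\le a\|F\|_K^2/2+u/(aK)$ with probability at least $1-e^{-u}$. Bound $\|F\|_K$ by (2) and optimize the resulting deterministic expression over $a$. With probability at least $1-4e^{-u}$,

$$|\nu(F)|\le C\sqrt{u/K}\,\big(\|F\|_x+\sqrt{u/K}\big).\tag{11}$$

Applying this to the $N^2$ matrix units gives

$$|\nu(z\Delta)|\le C\tau\|\Delta\|_1\quad\text{for all }\Delta.\tag{12}$$

Let $k_0=\lceil\tau^{-2}\rceil$. Apply (2), with $u=Ck_0\log(NT)\le2CK$, to $\frac12$-nets of the unit vectors on each support of size at most $k_0$. This shows that $\|z\mathbf v^\top\|_K\le C\|\mathbf v\|_2$ for all $k_0$-sparse $\mathbf v$. Splitting a general vector into blocks of $k_0$ entries in decreasing order of magnitude then gives

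$$\|z\mathbf v^\top\|_K\le C(\|\mathbf v\|_2+\tau\|\mathbf v\|_1)\quad\text{for all }\mathbf v.\tag{13}$$

*A finite family.* For each possible value $\mathbf Z$ of $\lfloor\mathbf S\rceil$, let $\mathbf S_{\mathbf Z}$ minimize $\|\cdot-\mathbf A\|_1$ over the closure of $\{\mathbf S\in\mathcal S:\lfloor\mathbf S\rceil=\mathbf Z\}$. Let $F^\circ$ be $F$ with $\mathbf S$ replaced by $\mathbf S_{\mathbf Z}$. Then $\|F^\circ\|_\infty\le6$, and $F^\circ=F$ if $\mathbf S=\mathbf A$.

We may restrict $\mathbf c'$ and $\mathbf c''$ to an $(NT)^{-3}$-net of $2\mathcal C$ in the norm $\sum|c_{ij}|L^j$. Indeed, by Markov's inequality, all $\|\mathbf x[k]\|_2$ and $\|\mathbf w[k]\|_2$ with $0\le k<T$ are at most $CNT$ with probability at least $1-1/(NT)$. On that event, passing to the net changes the norms and $\nu$ by at most $C/(NT)\le C\tau^2$. The net has at most $(NT)^{CM^2}$ points.

Put $\mathbf Z'=\lfloor\mathbf S'\rceil$, and let $\Pi_{\mathcal I}$ set the rows in a set $\mathcal I$ to zero. Apply (2) and (11) to every $\Pi_{\mathcal I}F^\circ$, with

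$$u=C\big(\|\mathbf Z\|_0+\|\mathbf Z'\|_0+|\mathcal I|+M^2\big)\log(NT).$$

There are at most $(NT)^{Cj}$ rounded matrices with $j$ nonzero entries, and at most $N^j$ row sets of size $j$. So the failure probabilities sum to at most $C/(NT)$. By (9), $u/K\le C(\chi+|\mathcal I|)$.

*Parts (i) and (ii).* Taking $\mathcal I=\emptyset$ proves (i), and also (ii) when $\mathbf S=\mathbf A$. For general $\mathbf S$, put $\Delta=\mathbf S-\mathbf A$ and split $F=z\Delta+(F-z\Delta)$. Use (12) on the first term. The second is covered by the case $\mathbf S=\mathbf A$, and $\|F-z\Delta\|_x\le C\|F\|_x$ by (8).

*Part (iii).* The matrix $\mathbf V=\mathbf S-\mathbf S_{\mathbf Z}$ has entries at most $\tau$ in magnitude, and $\|\mathbf V\|_1\le2\|\mathbf S-\mathbf A\|_1$. Hence $\|\mathbf V\|_F^2\le\tau\|\mathbf V\|_1\le2\chi$.

Let $\mathcal I$ contain the rows with $\tau\|\mathbf V_i\|_1>1$, so that $|\mathcal I|\le2\chi$. On the other rows, $\tau^2\|\mathbf V_i\|_1^2\le\tau\|\mathbf V_i\|_1$. Thus (13) gives $\|\Pi_{\mathcal I}z\mathbf V\|_K^2\le C\chi$, and

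$$\|F\|_K\ge\|\Pi_{\mathcal I}F^\circ\|_K-C\sqrt\chi\ge\|\Pi_{\mathcal I}F^\circ\|_x-C\sqrt\chi .$$

Each row of $F^\circ$ has $\|\cdot\|_x$-norm at most $C$, because $\|F^\circ\|_\infty\le6$. Restoring the rows in $\mathcal I$ therefore costs at most $C\sqrt{|\mathcal I|}\le C\sqrt\chi$. Replacing $F^\circ$ by $F$ costs at most $C\|\mathbf V\|_F\le C\sqrt\chi$. □

**Contraction.** Work on the event of Lemma 5. Put $\Delta_t=\mathbf S_t-\mathbf A$ and $y_t=\tau\|\Delta_t\|_1$. In round $t$, define

$$E=z\mathbf S_{t+1}+G(\mathbf B_t,\mathbf c_{t+1})-F_*,\qquad J=G(\mathbf B_t,\mathbf c)-G(\mathbf A,\mathbf c),\qquad W=E-J/2 .$$

Lemma 5 applies to $W$, $J$ and $E-J$, with $\chi=2\chi_0+y_t+y_{t+1}$. Set $a_{t+1}=\|W\|_x$, $a_0=\|\mathbf A\|_F$ and $b=\|J\|_x/2$.

The lag-one coefficient of $W$ is $\Delta_{t+1}$, so (8) gives $\|\Delta_t\|_F\le\sqrt\kappa\,a_t$ for every $t$. Assumption (A3) implies $\kappa\Lambda^2/(4(1-\theta^2))\le1-\xi$. By Lemma 4 and (10),

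$$b\le\sqrt{1-\xi}\,(a_t+\sqrt\chi).\tag{14}$$

The minimizer of (5) has residual $\mathbf w-E\mathbf x$. The pair $(\mathbf A,\mathbf c)$ is feasible and has residual $\mathbf w-J\mathbf x$. First-order optimality along the segment between them gives

$$\langle E,E-J\rangle_K\le\nu(E-J)+\mu\tau(\|\mathbf A\|_1-\|\mathbf S_{t+1}\|_1).$$

The left side equals $\|W\|_K^2-\|J\|_K^2/4$. By sparsity, $\|\mathbf A\|_1-\|\mathbf S_{t+1}\|_1\le2\sqrt s\|\Delta_{t+1}\|_F-\|\Delta_{t+1}\|_1$. Therefore

$$\|W\|_K^2+\mu y_{t+1}\le\tfrac14\|J\|_K^2+\nu(W-J/2)+2\mu\sqrt{\kappa\chi_0}\,a_{t+1}.$$

Apply parts (iii), (i) and (ii) of Lemma 5 to the three empirical terms. Then use Young's inequality with a parameter $\eta\in(0,1/4)$, and substitute (14). This yields

$$(1-3\eta)a_{t+1}^2+\mu y_{t+1}\le(1+4\eta)(1-\xi)a_t^2+C_\eta\big(y_t+y_{t+1}+(1+\mu^2)\chi_0\big),$$

where $C_\eta$ does not depend on $\mu$.

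Let $q=1-\xi/2\ge1/2$. Choose $\eta$ so that $(1+4\eta)(1-\xi)\le q(1-3\eta)$, and take $\mu=3C_\eta$. Then $\Phi_t=(1-3\eta)a_t^2+2C_\eta y_t$ satisfies

$$\Phi_{t+1}\le q\,\Phi_t+C\chi_0 .$$

Since $\Phi_0\le Cs\le CK\chi_0$, we obtain $\Phi_t\le C\chi_0$ for all $t\ge C\log(NT)$.

At $t=t_{\max}$, inequality (10) gives $\|\widehat{\mathbf A}-\mathbf A\|_F^2\le C\chi_0$. The error of the output filter is $W+J/2+z(\mathbf B_t-\mathbf S_{t+1})$. By (8), (10) and (14), each of these terms has $\|\cdot\|_x$-norm at most $C\sqrt{\chi_0}$. Hence $N\epsilon\le C\chi_0$. □

## 5. EXAMPLES

**Degree two.** Take $d=2$ and $R=16D^4m$ in (4). Then $2^{M-1}=\sqrt N/(8D^2M(M-1))$. Exhaustive search succeeds with $T=O(\log N)$, while degree-$D$ estimators fail for all

$$T\le\frac{\sqrt N}{CD^8\log^3N}.$$

For polylogarithmic $D$, this is $N^{1/2-o(1)}$. By (8), any linear predictor whose lag-one matrix is such an estimator has expected excess risk at least $(1-2/R)/81$ per node.

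**Fixed order.** Already for $M=3$ and large $d$, the gap is $d$ versus $d^2$, up to logarithmic factors. With $L=1/9$, this process has $\theta=7/9$ and $\Lambda=15$. At the same gain and with white noise, Theorem 2 covers $\Lambda\le1.25$. The two regimes thus differ by only a constant factor in sensitivity.

**Hubs.** For any topology with $s=O(N)$, including power-law graphs, and for $M\le\sqrt N$, Theorem 2 gives error $O(\log(NT)/K)$ per node under (A1)–(A3). For a two-way star, $\mathbf A^2$ has order $N^2$ nonzero entries. If the filter uses this power, the sample requirement of [2] is of order $N^2\log N$.

**The stability assumption of [1, 2].** The following statement places their setting within Theorem 2.

**Proposition 1.** *If $\Sigma_{\mathbf w}=\mathbf I$, $0<L\le0.99$ and (3) holds, then (A3) holds with $\kappa=1$ and with $\xi$ depending only on $L$.*

*Proof.* We may take $\rho=(1-L)/(1+L)$. The function $\theta^2+\Lambda^2/4$ is convex and increasing in the $|c_{ij}|$. So it suffices to consider a single coefficient of size $\rho$ and degree $j$.

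If $j=0$, then $\Lambda=0$ and $\theta=(1+L^2)/(1+L)<1$. If $j\ge1$, then $\theta\le L(1+\rho)=1-\rho$, and it suffices to show

$$\rho\,\sup_j(jL^{j-1})^2<4(2-\rho).$$

For $L\le1/2$ the supremum is $1$. Otherwise, use $jL^j\le1/(e\log(1/L))\le1/(2e\rho)$. This reduces the claim to

$$16e^2\Big(\frac L{1+L}\Big)^2(1-L)(1+3L)>1 .$$

The left side is log-concave in $L$. It exceeds $16$ at $L=1/2$ and $1.1$ at $L=0.99$. □

## 6. CONCLUSION

The shared graph of a CGP can save exponentially many samples, and stability alone does not make that saving available to low-degree estimators. Under a sensitivity condition on the filter, a short sequence of convex programs obtains the saving on every topology.

The lower bound is proved for a constructed family with signed weights, and only for polynomial estimators. It remains open whether it extends to all polynomial-time algorithms under a standard hardness assumption, and whether some bounded-degree CGP requires nearly $N$ samples. We have also not determined the exact sensitivity at which hardness begins, or whether (3) suffices when $0.99<L<1$.
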